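# How much perturbation does a stochastic augmented Lagrangian method need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method SGDPA of Singh and Necoara draws one constraint for its primal step and an independent one for its dual step, and it shrinks the multipliers by a factor $1-\tau$. We find the least perturbation that makes it converge on all convex problems with bounded gradients and a KKT point. It is
$$\tau_k=\tfrac12\,\rho B_h^2\,\alpha_k,$$
where $\rho$ is the penalty parameter, $\alpha_k$ is the stepsize and $B_h$ bounds the constraint gradients. With any larger constant, SGDPA has rate $\mathcal O(k^{-1/2})$ for convex objectives and $\mathcal O(k^{-1})$ for strongly convex ones, without assuming bounded multipliers. For any smaller constant, including zero, we construct a strongly convex quadratic problem with linear constraints on the unit ball on which it fails, however small the stepsizes. With probability one, the multipliers are unbounded and the averaged iterate stays away from the optimum. Consequently, the multipliers admit no bound independent of $\tau$.

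## 1. Introduction

We study the convex program
$$F^*=\min_{x\in\mathcal Y\subseteq\mathbb R^n}F(x)\quad\text{subject to}\quad h_j(x)\le0,\quad j=1:m,\tag{1}$$
where projection onto $\mathcal Y$ is cheap and $m$ is too large to evaluate every constraint at every iteration.

*Motivation.* Singh and Necoara [1] proposed the Stochastic Gradient Descent and Perturbed Ascent method (SGDPA) for (1). It shrinks the multipliers by $1-\tau$, and it updates them with a fresh sample at the newest primal point. Both features serve the analysis in [1]. A positive $\tau$ bounds the multipliers by $\mathcal O(1/\tau)$, which leads to rates $\mathcal O(k^{-1/4})$ and $\mathcal O(k^{-1/2})$ for convex and strongly convex objectives. Faster rates, and all the rates for $\tau=0$, assume a bound on the multipliers. Yet $\tau=0$ performs well in the experiments of [1].

This raises our question: does the method itself need the perturbation, and if so, how much?

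*Related work.* The perturbed ascent step comes from [2], and dual regularization is older, see [3]. Mahdavi, Jin and Yang [4] observed that a dual regularizer proportional to the stepsize can cancel the squared multipliers in the gradient norm. Our convergence proof uses their idea. They give a sufficient constant for a method that evaluates all constraints.

The closest sampled method is that of Xu [5], which uses one sample and a separate dual stepsize. Its rates are $\mathcal O(k^{-1/2})$ and $\mathcal O(k^{-1}\log k)$, and the logarithm is removed there when the multipliers are assumed bounded. The orders $k^{-1/2}$ and $k^{-1}$ are also known for primal methods under a regularity condition on the constraints [6]. What is new here is the exact threshold, and above all the failure below it.

Sampling is known to destabilize other saddle point methods. Extragradient with independent samples can diverge on bilinear games [7], and reusing the sample can help [8], although not always [9]. Those examples have unbounded domains and no strong convexity. In [10], noisy constraint values bias the augmented gradient and create a wrong equilibrium. In our example the primal domain is compact, the objective is strongly convex and the stochastic gradients are unbiased. Its analysis uses averaging through weighted occupation measures, in the spirit of [11, 12].

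*Contributions.* Write $\tau_k=\theta\rho B_h^2\alpha_k$.

(i) For $\theta>1/2$, we improve the rates $k^{-1/4}$ and $k^{-1/2}$ of [1] to $k^{-1/2}$ and $k^{-1}$. We need no bound on the multipliers and no Lipschitz gradients. Convergence also holds at $\theta=1/2$ (Theorem 1).

(ii) For every $\theta<1/2$, SGDPA fails almost surely on a fixed problem satisfying all the assumptions that [1] places on the data (Theorem 2). This also gives a negative answer to the question in [1, Section 5.2] of whether the multipliers can be bounded independently of $\tau$ (Corollary 2).

(iii) The failure is caused by the second sample. If the first sample is reused, the same problem is solved with $\tau=0$ (Proposition 1).

*Content.* Section 2 states the assumptions, Section 3 proves two inequalities for the multiplier update, and Section 4 recalls the method. Section 5 analyzes both sides of the threshold.

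## 2. Notations and assumptions

We write $h=(h_1,\dots,h_m)$, $(\cdot)_+$ for the componentwise positive part, and $\mathbf 1$ for the vector of ones. Superscripts denote coordinates. The positive constants $C$ and $c$ may change from line to line.

**Assumption 1.** The set $\mathcal Y$ is closed and convex. On $\mathcal Y$, the functions $F$ and $h_j$ are convex and differentiable, $\|\nabla F\|\le B_F$, $\|\nabla h_j\|\le B_h$, and $F$ is $\mu$-strongly convex for some $\mu\ge0$.

**Assumption 2.** There are a feasible $x^*$ and $\lambda^*\ge0$ with $\langle\lambda^*,h(x^*)\rangle=0$ and
$$0\in\nabla F(x^*)+\frac1m\sum_j(\lambda^*)^j\nabla h_j(x^*)+\mathcal N_{\mathcal Y}(x^*).$$

Define $G(x,u)=F(x)-F^*+\frac1m\langle u,h(x)\rangle$. By convexity,
$$G(x,\lambda^*)\ge0\qquad\forall x\in\mathcal Y.\tag{2}$$
We measure the quality of a random point by
$$\operatorname{err}(x)=\mathbb E|F(x)-F^*|+\mathbb E\|h(x)_+\|.$$

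## 3. The perturbed multiplier update and its properties

The following scalar inequalities control one application of the update and two consecutive applications.

**Lemma 1.** Let $\tau\in[0,1)$, $t\in\mathbb R$ and $T(\ell)=((1-\tau)\ell+t)_+$. For $\ell\ge0$, put $w=T(\ell)$ and $w'=T(w)$. Then, for $u\ge0$, $\eta\in(0,1]$ and $\nu\in[0,1]$:

(a) $(w-u)^2-(\ell-u)^2\le2t(w-u)+\big(2\tau^2-(2-\eta)\tau\big)w^2-\frac12(w-\ell)^2+\frac{3\tau}\eta u^2$.

(b) $-2tw'+\nu w'^2\le-2tw+\big(\nu+(\nu-\tau)^2\big)w^2$.

*Proof.* Since $w$ is a projection onto $\mathbb R_+$,
$$(w-\ell)(w-u)\le(t-\tau\ell)(w-u).\tag{3}$$
The left side of (a) equals $2(w-\ell)(w-u)-(w-\ell)^2$, so it is at most
$$2t(w-u)-2\tau w(w-u)+2\tau(w-\ell)(w-u)-(w-\ell)^2.$$
Now (a) follows from $2wu\le\eta w^2+u^2/\eta$ and
$$2\tau(w-\ell)(w-u)\le\tfrac12(w-\ell)^2+2\tau^2(w^2+u^2).$$

For (b), let $d=w'-w$. Replacing $(\ell,w,u)$ by $(w,w',w)$ in (3) gives $d^2\le(t-\tau w)d$. Hence
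$$-2td+2\nu wd+\nu d^2\le-(2-\nu)d^2+2(\nu-\tau)wd\le(\nu-\tau)^2w^2.\qquad\square$$

## 4. SGDPA with a variable perturbation

Fix $\rho>0$, nonincreasing stepsizes $\alpha_k>0$ and perturbations $\tau_k\in[0,1)$. Let
$$T_k^j(\ell)=\big((1-\tau_k)\ell+\rho h_j(x_k)\big)_+.$$

> **Algorithm 1 (SGDPA).** Choose $x_0\in\mathcal Y$ and set $\lambda_0=0$. For $k\ge0$:
>
> 1. Draw $j_k$ uniformly from $1:m$ and set
> $$x_{k+1}=\Pi_{\mathcal Y}\Big(x_k-\alpha_k\big(\nabla F(x_k)+T_k^{j_k}(\lambda_k^{j_k})\nabla h_{j_k}(x_k)\big)\Big).$$
> 2. Draw $\bar j_k$ uniformly from $1:m$ and set $\lambda_{k+1}^{\bar j_k}=T_{k+1}^{\bar j_k}(\lambda_k^{\bar j_k})$. Keep the other coordinates.
>
> All draws are independent.

For constant $\tau_k$ this is the algorithm of [1]. We use the notations
$$\kappa_k=\rho B_h^2\alpha_k,\qquad S_K=\sum_{k=1}^K\alpha_k,\qquad\hat x_K=\frac1{S_K}\sum_{k=1}^K\alpha_kx_k.$$
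For $k\ge1$, let $\mathbb E_k$ be the expectation given all draws up to and including $j_{k-1}$. These draws determine $x_k$, $\lambda_{k-1}$ and the vector $w_k$ with entries $w_k^j=T_k^j(\lambda_{k-1}^j)$. The indices $\bar j_{k-1}$ and $j_k$ remain independent and uniform.

## 5. Convergence analysis of SGDPA

We begin with a recurrence that is used on both sides of the threshold.

**Lemma 2.** Let Assumptions 1 and 2 hold. Let $k\ge1$, $\kappa_k\le1/2$, $\eta\in(0,1]$ and $u\in\mathbb R^m_+$. Put $\nu=(1+\eta)\kappa_k$ and
$$b_k=\nu+(\nu-\tau_k)^2+2\tau_k^2-(2-\eta)\tau_k.$$
Then
$$\begin{aligned}\mathbb E_k\Big[\|x_{k+1}-x^*\|^2+\frac{\alpha_k}\rho\|\lambda_k-u\|^2\Big]\le{}&(1-\mu\alpha_k)\|x_k-x^*\|^2+\frac{\alpha_k}\rho\|\lambda_{k-1}-u\|^2\\&-2\alpha_kG(x_k,u)+\mathcal R_k,\end{aligned}\tag{4}$$
where
$$\mathcal R_k=\frac{2B_F^2\alpha_k^2}\eta+\frac{\alpha_k}{\rho m}\Big(b_k\|w_k\|^2-\frac12\|w_k-\lambda_{k-1}\|^2+\frac{3\tau_k}\eta\|u\|^2\Big).$$

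*Proof.* Let $j=j_k$ and $\hat w=T_k^j(\lambda_k^j)$. Nonexpansiveness of the projection, convexity, $h_j(x^*)\le0$ and Young's inequality give
$$\begin{aligned}\|x_{k+1}-x^*\|^2\le{}&(1-\mu\alpha_k)\|x_k-x^*\|^2-2\alpha_k(F(x_k)-F^*)\\&+\frac{2B_F^2\alpha_k^2}\eta+\frac{\alpha_k}\rho\big(-2\rho h_j(x_k)\hat w+\nu\hat w^2\big).\end{aligned}$$
The number $\hat w$ equals $w_k^j$ or $T_k^j(w_k^j)$. By Lemma 1(b), in both cases the last bracket is at most
$$-2\rho h_j(x_k)w_k^j+\big(\nu+(\nu-\tau_k)^2\big)(w_k^j)^2.$$
Moreover,
$$\mathbb E_k\|\lambda_k-u\|^2-\|\lambda_{k-1}-u\|^2=\frac1m\sum_i\big[(w_k^i-u^i)^2-(\lambda_{k-1}^i-u^i)^2\big].$$
Bound each summand by Lemma 1(a), multiply by $\alpha_k/\rho$, and add the primal inequality averaged over $j$. The terms $\langle h(x_k),w_k\rangle$ cancel, and (4) remains. $\square$

### 5.1. Convergence rates when the perturbation reaches the threshold

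For small $\eta$ and $\kappa_k$, the coefficient $b_k$ is close to $\kappa_k-2\tau_k$. This is the source of the constant $1/2$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\tau_k=\theta\kappa_k$.

(a) If $\theta>1/2$ and $\kappa_0\le(2\theta-1)/(16+12\theta^2)$, then
$$\operatorname{err}(\hat x_K)\le\frac C{S_K}\Big(1+\sum_{k=1}^K\alpha_k^2\Big),$$
where $C$ depends only on the problem, $x_0$, $\rho$ and $\theta$.

(b) If in addition $\mu>0$ and $\alpha_k=\min\{\alpha_0,\frac2{\mu(k+1)}\}$, then
$$\sup_k\mathbb E\|\lambda_k\|^2<\infty,\qquad\mathbb E\|x_k-x^*\|^2=\mathcal O(1/k),\qquad\operatorname{err}\Big(\frac1K\sum_{k=K+1}^{2K}x_k\Big)=\mathcal O(1/K).$$

(c) If $\theta=1/2$, $\kappa_0\le1/16$ and $\sum_k\alpha_k^{3/2}<\infty$, then $\operatorname{err}(\hat x_K)=\mathcal O(1/S_K)$.

*Proof.* We use (4) only with $u\in\{0,\lambda^*\}$. Put $\Delta_k=\lambda_k-\lambda_{k-1}$, so that
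$$m\,\mathbb E_k\Delta_k=w_k-\lambda_{k-1},\qquad m\,\mathbb E_k\|\Delta_k\|^2=\|w_k-\lambda_{k-1}\|^2.$$

(a) Take $\eta=(2\theta-1)/(2+2\theta)$ and $\omega=(2\theta-1)/4$. Then $\omega\kappa_k\le1/4$ and
$$b_k\le-2\omega\kappa_k+(4+3\theta^2)\kappa_k^2\le-\omega\kappa_k.$$
Since $\|w_k\|^2\ge\frac12\|\lambda_{k-1}\|^2-\|w_k-\lambda_{k-1}\|^2$, we obtain
$$\mathcal R_k\le C\alpha_k^2-c\alpha_k^2\|\lambda_{k-1}\|^2-c\alpha_k\mathbb E_k\|\Delta_k\|^2.\tag{5}$$
Let $Q_K=1+\sum_{k=1}^K\alpha_k^2$. The recurrence (4) telescopes because the stepsizes do not increase. With $u=\lambda^*$, relations (2), (5) and $t\le1+t^2$ give
$$\max_{k\le K}\alpha_k\mathbb E\|\lambda_k\|^2+\sum_{k=1}^K\alpha_k\mathbb E\|\Delta_k\|^2+\sum_{k=1}^K\alpha_k^2\mathbb E\|\lambda_{k-1}\|\le CQ_K.\tag{6}$$

The definition of $w_k$ implies, componentwise,
$$\rho h(x_k)\le\tau_k\lambda_{k-1}+m\Delta_k-m(\Delta_k-\mathbb E_k\Delta_k).\tag{7}$$
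Multiply by $\alpha_k$ and sum. By (6), the first sum on the right has expected norm at most $CQ_K$. By (6) and orthogonality of martingale differences, the third has expected norm at most $C\sqrt{Q_K}$. The same bound holds for the second, because
$$\sum_{k=1}^K\alpha_k\Delta_k=\alpha_K\lambda_K+\sum_{k=1}^{K-1}(\alpha_k-\alpha_{k+1})\lambda_k,\qquad\sum_{k\ge1}\frac{\alpha_k-\alpha_{k+1}}{\sqrt{\alpha_k}}\le2\sqrt{\alpha_1}.$$
Convexity now gives $\mathbb E\|h(\hat x_K)_+\|\le CQ_K/S_K$.

Summing (4) with $u=0$ gives $\mathbb E F(\hat x_K)-F^*\le CQ_K/S_K$. By (2), the negative part of $F(\hat x_K)-F^*$ is at most $C\|h(\hat x_K)_+\|$. These bounds prove (a).

(b) Here $\alpha_k^{-1}-\alpha_{k-1}^{-1}\le\mu/2$. Let
$$U_k(u)=\mathbb E\big[\|x_k-x^*\|^2/\alpha_{k-1}+\|\lambda_{k-1}-u\|^2/\rho\big].$$
Divide (4) by $\alpha_k$ and use (5) and $\|\lambda_{k-1}\|^2\ge\frac12\|\lambda_{k-1}-u\|^2-\|u\|^2$. For some $c\le1/\alpha_0$, this gives
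$$U_{k+1}(u)\le(1-c\alpha_k)U_k(u)-2\mathbb EG(x_k,u)-c\,\mathbb E\|\Delta_k\|^2+C\alpha_k.$$
By (2) and induction, $U_k(\lambda^*)$ is bounded, and hence so is $U_k(0)$. This proves the first two claims.

Over $K<k\le2K$ the stepsizes sum to at most $2/\mu$. Therefore $\sum\mathbb E\|\Delta_k\|^2\le C$ and $\sum\mathbb E(F(x_k)-F^*)\le C$ over this range. Sum (7) over the same range with unit weights and conclude as in (a).

(c) Take $\eta=\sqrt{\kappa_k}$ at iteration $k$. Then $b_k\le2\kappa_k^{3/2}$, so
$$\mathcal R_k\le C\alpha_k^{3/2}\big(1+\alpha_k\|\lambda_{k-1}\|^2\big)-c\alpha_k\mathbb E_k\|\Delta_k\|^2.$$
The discrete Gronwall inequality, applied to (4) with $u=\lambda^*$, bounds the first two terms of (6) uniformly in $K$. The third is then at most $C\sum_k\alpha_k^{3/2}$. The rest of the proof of (a) applies with $Q_K=1$. $\square$

In particular, for $\theta>1/2$ the constant stepsize $\alpha_k=\bar\alpha/\sqrt K$ makes $\tau_k$ constant. Part (a) then gives the rate $\mathcal O(K^{-1/2})$ for the unmodified algorithm of [1].

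### 5.2. Failure when the perturbation is below the threshold

We show that the constant $1/2$ cannot be lowered. Informally, the primal variable and the rescaled multipliers oscillate quickly, and for $\theta<1/2$ sampling adds more energy than the perturbation removes. The quadratic penalty could dissipate the excess, but only through the oscillating part of the state. We choose the constraints so that nonnegativity of the multipliers forces that part to be relatively small.

#### 5.2.1. The problem

Let $\theta\in[0,1/2)$. Let $N\ge2$ be a power of two, let $n=m=2N+1$, and let $H$ be an orthogonal $N\times N$ Hadamard matrix, with entries $\pm N^{-1/2}$. Each column of the orthogonal matrix
$$\frac1{\sqrt2}\begin{pmatrix}I&-H^T\\H&I\end{pmatrix}$$
has one entry $1/\sqrt2$, $N-1$ zeros, and $N$ entries of modulus $(2N)^{-1/2}$.

Append a zero to each column and apply the Householder reflection exchanging $e_m$ and $\mathbf 1/\sqrt m$. This gives an orthonormal basis $\xi_1,\dots,\xi_{2N}$ of $\mathbf 1^\perp\subset\mathbb R^m$. The reflection shifts the first $2N$ entries of a column by a common number $t$. Pairing zero entries with nonzero ones and using $|t|+|t+a|\ge|a|$, we get
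$$\|\xi_l\|_\infty\|\xi_l\|_1\ge\frac1{2\sqrt2}\cdot\frac{N-1}{\sqrt{2N}}=:\Lambda.\tag{8}$$
Put $\underline a=1-1/m$, and fix $N$ so large that
$$c_0:=\underline a^2-2\theta-12/\Lambda>0.\tag{9}$$

Choose $\sigma_1,\dots,\sigma_{2N}\in(\sqrt{\underline a},1)$ linearly independent over $\mathbb Q$. Let $A$ have columns $\sigma_l\xi_l$ and rows $a_j^T$. Since $\sum_l(\xi_l^j)^2=\underline a$,
$$A^T\mathbf 1=0,\qquad\|A\|\le1,\qquad\underline a\le\|a_j\|\le1.$$
With $x=(v,r)\in\mathbb R^{2N}\times\mathbb R$, the problem is
$$\min_{\|x\|\le1}\ \frac\mu2\big(\|v\|^2+(r-2)^2\big)\quad\text{subject to}\quad\langle a_j,v\rangle\le0,\quad j=1:m.\tag{10}$$
Assumptions 1 and 2 hold with $B_h=1$, $x^*=(0,1)$ and $\lambda^*=0$. The smoothness and boundedness conditions of [1] also hold. By convexity,
$$F(x)-F^*\ge\mu(1-r)\ge0\qquad\text{on }\mathcal Y.\tag{11}$$

For $z=(v,y)\in\mathbb R^{2N}\times\mathbb R^m$ with $z\ne0$, define
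$$Jz=(-A^Ty,Av),\qquad q(z)=1-\frac{\langle\mathbf 1,y\rangle^2}{m\|z\|^2},\qquad s(z)=\frac{\|z\|^2}{1+\|z\|^2}.$$
The flow $e^{tJ}$ preserves $\|z\|$ and $\langle\mathbf 1,y\rangle$. The number $q$ is the fraction of $\|z\|^2$ that oscillates, and $\|v\|^2\le q\|z\|^2$.

**Lemma 3.** Let $\|z\|=1$ and $(v(t),y(t))=e^{tJ}z$. Then $\sup_t\|v(t)\|^2=q(z)$. If $y(t)\ge0$ for all $t$, then $q(z)\le1/\Lambda$.

*Proof.* There are $\bar y\in\mathbb R$, amplitudes $R_l\ge0$ and phases $\varphi_l$ such that
$$v^l(t)=R_l\cos(\sigma_lt+\varphi_l),\qquad y(t)=\bar y\mathbf 1+\sum_lR_l\sin(\sigma_lt+\varphi_l)\,\xi_l,$$
and $q(z)=\sum_lR_l^2$. By Kronecker's theorem, the vector of angles is dense in the torus as $t$ ranges over $\mathbb R$. This gives the first claim.

If $y(t)\ge0$ for all $t$, density also gives $\bar y\ge\sum_lR_l|\xi_l^j|$ for every $j$. Hence $\bar y\ge R_l\|\xi_l\|_\infty$ for every $l$, and $m\bar y\ge\sum_lR_l\|\xi_l\|_1$. By (8),
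$$1\ge m\bar y^2\ge\sum_lR_l^2\|\xi_l\|_1\|\xi_l\|_\infty\ge\Lambda q(z).\qquad\square$$

#### 5.2.2. One iteration in rescaled variables

We run SGDPA on (10) from $x_0=(v_0,r_0)$ with $v_0\ne0$ and $r_0\ge0$, under the conditions
$$\rho\alpha_0\le\tfrac14,\qquad\alpha_k\downarrow0,\qquad\limsup_k\big(\alpha_{k+1}^{-1}-\alpha_k^{-1}\big)\le\mu,\qquad0\le\tau_k\le\theta\rho\alpha_k.\tag{12}$$
These cover the schedules $\alpha_0(k+1)^{-\gamma}$ with $0<\gamma<1$ and $\min\{\alpha_0,\frac2{\mu(k+1)}\}$, for arbitrarily small $\alpha_0$.

Dividing $F$ and $\lambda_k$ by $\rho$ and multiplying $\alpha_k$ by $\rho$, we may assume $\rho=1$. The value $\mu\in(0,1]$ is chosen last. **Until then, all constants $C$ and $\mathcal O(\cdot)$ depend only on $A$, $\theta$ and the test function involved. They do not depend on $\mu$ or on the stepsizes.** Estimates are stated for $k\ge k_1$, where $k_1$ is deterministic and may depend on all parameters. By (12), $S_K\to\infty$.

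Put $\varepsilon_k=\sqrt{\alpha_k}$, $y_k=\varepsilon_k\lambda_{k-1}$ and $z_k=(v_k,y_k)$. Then $z_k\ne0$ for all $k\ge1$. Indeed, if $z_k\ne0$ and $\lambda_k=0$, then $v_k\ne0$, since otherwise the dual step would preserve the support of $\lambda_{k-1}$. When $\lambda_k=0$, the gradient step moves $v_k$ by at most $2\alpha_k\|v_k\|\le\|v_k\|/2$, so $v_{k+1}\ne0$. The same argument gives $v_1\ne0$.

We now drop the index $k$ and write $i=\bar j_{k-1}$, $j=j_k$ and $h=Av$. Define
$$p=((1-\tau)y+\varepsilon h)_+,\qquad P=p-(1-\tau)y-\varepsilon h\ge0.$$
The constraints alone move $z$ to $\tilde z=(\tilde v,\tilde y)$, where
$$\tilde y=y+(p^i-y^i)e_i,\qquad\hat p=((1-\tau)\tilde y^j+\varepsilon h^j)_+,\qquad\tilde v=v-\varepsilon\hat p\,a_j.$$
The iteration is completed by
$$x'=(v',r')=\big(\tilde v-\mu\alpha v,\ r+\mu\alpha(2-r)\big),\qquad x_{k+1}=(1-\delta_k)x',\qquad y_{k+1}=\frac{\varepsilon_{k+1}}{\varepsilon_k}\tilde y,$$
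with $1-\delta_k=1/\max\{1,\|x'\|\}$. In particular, $r_k\in[0,1]$.

Condition (12) gives $1-2\mu\alpha\le\varepsilon_{k+1}/\varepsilon_k\le1$. It follows that
$$\|\tilde z-z\|+\|z_{k+1}-z\|\le C\varepsilon\|z\|,\qquad\|z_{k+1}-\tilde z\|\le C(\mu\alpha+\delta_k)\|z\|.\tag{13}$$
In the first bound, the projection is controlled by
$$\|v_{k+1}-v'\|=(\|x'\|-1)_+\|v_{k+1}\|\le\big(\|\tilde v-v\|+3\mu\alpha\big)\min\{1,\|v'\|\}.$$

Let $d_k=r_k-r_{k+1}+2\mu\alpha_k$. Since $\delta_kr'=r'-r_{k+1}\le d_k$, we have
$$0\le r_k\delta_k\le d_k,\qquad\sum_{k\le K}d_k\le1+2\mu S_K,\qquad\delta_k\le2d_k\ \text{ if }\|z_k\|\le\tfrac12.\tag{14}$$
The last bound holds because $\delta_k>0$ then forces $r'^2>1-\|v'\|^2\ge1/4$.

A *test function* is a smooth function on $\{z\ne0\}$ with $\|\nabla^lf(z)\|\le C\|z\|^{-l}$ for $l=1,2,3$. Write $\mathcal D_kf=\mathbb E_kf(\tilde z_k)-f(z_k)$. The definitions give
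$$\mathbb E_k(\tilde z-z)=\tfrac1m\big(\varepsilon Jz+(0,P)\big)+\mathcal O(\alpha\|z\|).\tag{15}$$
Also, $P^l\le\varepsilon\|v\|$ for every $l$, and $P^l>0$ requires $y^l\le2\varepsilon\|v\|$. Together with Taylor's formula, these facts yield
$$\mathcal D_kf=\tfrac1m\big(\varepsilon\langle\nabla f,Jz\rangle+\langle\nabla_yf,P\rangle\big)+\mathcal O(\alpha),\qquad0\le\langle y,P\rangle\le C\alpha\|z\|^2.\tag{16}$$

We need finer estimates for two test functions, $g=\ln s$ and $\phi=\chi(q)$. Here $\chi$ is a fixed smooth function that equals the identity near $0$ and is constant on $[\frac1{16m},\infty)$.

**Lemma 4.** With $s=s(z_k)$ and $q=q(z_k)$,
$$\mathcal D_kg\ge\frac\alpha m(1-s)(\underline a^2-2\theta-12q)-C\varepsilon^3,\qquad\mathcal D_k\phi\ge\alpha\Big(\frac{\underline a^2}{2m}-Cq\Big)-C\varepsilon^3.$$

*Proof.* Let $\mathcal E=\|z\|^2$ and $X=\|\tilde z\|^2-\mathcal E$. We have $|p^l-y^l|\le\varepsilon|h^l|+\tau y^l$ for every $l$, and $|\hat p-p^j|\le|p^j-y^j|$. Therefore
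$$\begin{aligned}\|\tilde v\|^2-\|v\|^2&=-2\varepsilon\hat ph^j+\alpha\hat p^2\|a_j\|^2\\&\ge-2\varepsilon p^jh^j-2\alpha(h^j)^2+\alpha\underline a^2(y^j)^2-C\varepsilon^3\mathcal E.\end{aligned}$$
Since $p^iP^i=0$,
$$\begin{aligned}\|\tilde y\|^2-\|y\|^2&=2p^i(\varepsilon h^i-\tau y^i)-(p^i-y^i)^2\\&\ge2\varepsilon p^ih^i-2\theta\alpha(y^i)^2-\alpha(h^i)^2-C\varepsilon^3\mathcal E.\end{aligned}$$
The terms of order $\varepsilon$ cancel in expectation. As $\|h\|\le\|v\|$, we get
$$\mathbb E_kX\ge\frac\alpha m\big((\underline a^2-2\theta)\|y\|^2-3\|v\|^2\big)-C\varepsilon^3\mathcal E.$$
Next, $X=2\varepsilon(y^ih^i-y^jh^j)+\mathcal O(\alpha\mathcal E)$. Independence of $i$ and $j$ gives
$$\mathbb E_kX^2\le\frac{8\alpha}m\|y\|^2\|v\|^2+C\varepsilon^3\mathcal E^2.$$
As a function of $\mathcal E$, $g$ satisfies $g'=(1-s)/\mathcal E$, $|g''|\le2(1-s)/\mathcal E^2$ and $|g'''|\le2/\mathcal E^3$. Taylor's formula, with $\|v\|^2\le q\mathcal E$ and $\|y\|^2\ge(1-q)\mathcal E$, proves the first inequality.

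For the second, homogeneity allows us to take $\|z\|=1$. Let $z^\circ=(0,\mathbf 1/\sqrt m)$. Since $y\ge0$, we have $\|z-z^\circ\|^2\le2q$. At $z^\circ$, the gradient of $\phi$ vanishes and its Hessian is twice the projection onto $(z^\circ)^\perp$.

If $q\le\frac1{16m}$, every coordinate of $y$ is at least $\sqrt{(1-q)/m}-\sqrt q\ge\frac1{2\sqrt m}$, so $P=0$. Otherwise $\nabla\phi=0$. In both cases $\langle\nabla_y\phi,P\rangle=0$. Moreover, $\langle\nabla\phi,Jz\rangle=0$ and $\|\nabla\phi\|\le C\sqrt q$. By (15), the first-order Taylor term of $\mathcal D_k\phi$ is thus $\mathcal O(\alpha\sqrt q)$.

Finally,
$$\tilde z-z=-\varepsilon m^{-1/2}(a_j,0)+\mathcal O(\varepsilon\sqrt q+\alpha),$$
so the second-order term is at least $\alpha\underline a^2/m-C\alpha\sqrt q-C\varepsilon^3$. Young's inequality applied to $\sqrt q$ completes the proof. $\square$

#### 5.2.3. Long-time behaviour

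We use the martingale strong law in the following form. If martingale differences satisfy $|M_k|\le C\varepsilon_k$, then $\sum_{k\le K}M_k=o(S_K)$ almost surely, because $\sum_k\alpha_k/S_k^2<\infty$. Sums without limits run over $k_1\le k\le K$.

The next lemma weights each iteration by $r_k$. By (14), this makes the total effect of the projection onto the ball proportional to $\mu$.

**Lemma 5.** For every bounded test function $f$, almost surely
$$\Big|\sum r_k\mathcal D_kf\Big|\le C\mu S_K+o(S_K),\qquad\sum\varepsilon_kr_k\mathcal D_kf=o(S_K).\tag{17}$$
Moreover, almost surely
$$\sum r_k\mathcal D_kg\le C\mu S_K+C\sum\alpha_k(1-r_k)+o(S_K).\tag{18}$$

*Proof.* By (13), (14) and $|r_{k+1}-r_k|\le d_k+2\mu\alpha_k$,
$$r_{k+1}f(z_{k+1})-r_kf(z_k)=r_k\mathcal D_kf+M_k+\mathcal O(d_k+\mu\alpha_k),$$
where $M_k=r_k(f(\tilde z_k)-\mathbb E_kf(\tilde z_k))=\mathcal O(\varepsilon_k)$. Summing proves the first part of (17).

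For the second part, multiply by $\varepsilon_k$ before summing. The sum on the left stays bounded, by summation by parts. Also $\sum\varepsilon_k(d_k+\mu\alpha_k)=o(S_K)$, by (14) and $\varepsilon_k\to0$.

To prove (18), let $g_0=\vartheta(\|z\|)g$, where $\vartheta$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1/4,\infty)$. Then $g-g_0$ is a bounded test function, to which (17) applies.

The difference $g_0(z_{k+1})-g_0(\tilde z_k)$ vanishes if $\|z_k\|>1/2$. Otherwise it is $\mathcal O(d_k+\mu\alpha_k)$, by (13) and (14). Telescoping without weights and using $g_0\le0$, we obtain
$$\sum\mathcal D_kg_0\le C\mu S_K+o(S_K).$$
Since $g_0$ is radial, (16) gives $|\mathcal D_kg_0|\le C\alpha_k$. Inserting the weights $r_k$ therefore costs at most $C\sum\alpha_k(1-r_k)$. $\square$

Let $\mathbb S$ be the unit sphere of the $z$-space. Let $\pi_K$ be the measure on the compact set $[0,1]\times\mathbb S$ that gives mass $\alpha_kr_k/S_K$ to the point $(s(z_k),z_k/\|z_k\|)$, for $k=1:K$. Its total mass is $\hat r_K$, the last coordinate of $\hat x_K$.

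**Lemma 6.** Almost surely, every weak limit point $\pi$ of $(\pi_K)$ is supported on the pairs $(s,\zeta)$ with
$$q(\zeta)\le\min\{1/\Lambda,\ 2(1-s)\}.$$

*Proof.* Every polynomial in $(s,\zeta)$ defines a bounded test function of $z$. There are countably many monomials, so the second relation in (17) holds almost surely for all polynomials at once.

For $f=\langle\mathbf 1,y\rangle/\|z\|$, formula (16) reads $\mathcal D_kf=\|P_k\|_1/(m\|z_k\|)+\mathcal O(\alpha_k)$. Hence
$$\sum\varepsilon_kr_k\|P_k\|_1/\|z_k\|=o(S_K).$$
For a general polynomial $f$, relations (16) and (17) now give $\sum\alpha_kr_k\langle\nabla f(z_k),Jz_k\rangle=o(S_K)$. In the limit,
$$\int\langle\nabla_\zeta f(s,\zeta),J\zeta\rangle\,d\pi=0.$$
Applying this to the polynomial $f(s,e^{tJ}\zeta)$ shows that its integral does not depend on $t$. Thus $\pi$, and hence its support, is invariant under $(s,\zeta)\mapsto(s,e^{tJ}\zeta)$.

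Write $\zeta=(\zeta_v,\zeta_y)$. Since $y_k\ge0$ and $\|v_k\|\le1$, the support lies in the closed set
$$\{\zeta_y\ge0,\quad s\|\zeta_v\|^2\le1-s\}.$$
By invariance, these inequalities hold along the whole orbit of each point of the support. Lemma 3 gives $q\le1/\Lambda$ and $sq\le1-s$. Adding $(1-s)q\le1-s$ to the latter gives $q\le2(1-s)$. $\square$

We can now prove the main result.

**Theorem 2.** For every $\theta\in[0,1/2)$ and $\rho>0$, there are $\mu\in(0,\rho]$ and $c>0$ with the following property. Run SGDPA on (10) with any parameters satisfying (12), from any $x_0\in\mathcal Y$ with $v_0\ne0$ and $r_0\ge0$. Then, almost surely,
$$\liminf_{K\to\infty}\big(F(\hat x_K)-F^*\big)\ge c,\qquad\limsup_{k\to\infty}\sqrt{\alpha_k}\,\|\lambda_k\|\ge c.$$

*Proof.* Take $\rho=1$. Fix a sample path on which Lemma 6, (18), and (17) for $f=\phi$ hold. Let $\beta=\liminf_K(1-\hat r_K)$. Pass to a subsequence along which $1-\hat r_K\to\beta$ and $\pi_K\to\pi$.

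Multiply the inequalities of Lemma 4 by $r_k/S_K$, sum, and use Lemma 5. In the limit,
$$\frac1m\int(1-s)(\underline a^2-2\theta-12q)\,d\pi\le C(\mu+\beta),$$
$$\frac{\underline a^2}{2m}(1-\beta)\le C\int q\,d\pi+C\mu.$$
By Lemma 6 and (9), the first inequality gives
$$\int q\,d\pi\le2\int(1-s)\,d\pi\le C(\mu+\beta).$$
The second then gives $1\le C_*(\mu+\beta)$, where $C_*\ge1$ depends only on $A$ and $\theta$. **Choose $\mu=1/(2C_*)$.** Then $\beta\ge\mu$, and (11) gives $\liminf_K(F(\hat x_K)-F^*)\ge\mu^2$.

For the multipliers, let $V_k=\|x_k-x^*\|^2+\|y_k\|^2$. Apply Lemma 2 with $u=0$ and $\eta=1$. Since $b_k\le C\alpha_k$ and $\|w_k\|\le\|\lambda_{k-1}\|+1$, relation (11) yields
$$\mathbb E_kV_{k+1}\le V_k-2\mu\alpha_k(1-r_k)+C\alpha_k\big(\alpha_k+\|y_k\|^2\big).$$
When $\|y_k\|\le1$, we have $|V_{k+1}-V_k|\le C\varepsilon_k$. So the strong law applies to $V_{k+1}-\mathbb E_kV_{k+1}$ multiplied by the indicator of $\{\|y_k\|\le1\}$. On the event $\limsup_k\|y_k\|<1$, summation therefore gives
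$$2\mu^2\le2\mu\beta\le C\limsup_k\|y_k\|^2.$$
Thus $\limsup_k\|y_k\|\ge c$ almost surely. Since $\|y_{k+1}\|\le\sqrt{\alpha_k}\|\lambda_k\|$, the proof is complete. $\square$

**Remark 1 (constant parameters).** The first conclusion also holds when, for each horizon $K$, the method is run with $\alpha_k=\bar\alpha/\sqrt K$ and a constant $\tau\le\theta\rho\bar\alpha/\sqrt K$. For large $K$ the one-step estimates hold with $k_1=1$, and $g_0(z_1)$ stays bounded. Azuma's inequality bounds the probability that a martingale sum exceeds $tS_K$ in modulus by $2e^{-ct^2S_K}$. This is summable in $K$, so the Borel–Cantelli lemma replaces the strong law. The rest of the proof is unchanged.

Together, the two theorems identify the threshold.

**Corollary 1.** Let $\theta\ge0$, $\tau_k=\theta\kappa_k$ and $\alpha_k=\alpha_0(k+1)^{-\gamma}$ with $\gamma\in(2/3,1)$. Let $\kappa_0$ be sufficiently small in terms of $\theta$. Then $\operatorname{err}(\hat x_K)\to0$ for every problem satisfying Assumptions 1 and 2 and every $x_0\in\mathcal Y$ if and only if $\theta\ge1/2$.

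*Proof.* Sufficiency is Theorem 1(a) and (c). Necessity follows from Theorem 2 and Fatou's lemma. $\square$

**Corollary 2.** Take the problem, initial point and stepsizes of Theorem 2. Let $\lambda_k(\tau)$ be the multipliers obtained with a constant perturbation $\tau$, using the same draws for every $\tau$. Then, almost surely,
$$\lim_{\tau\downarrow0}\ \sup_k\|\lambda_k(\tau)\|=\infty.$$

*Proof.* By Theorem 2, the sequence $\lambda_k(0)$ is almost surely unbounded. For each fixed $k$ and fixed draws, $\lambda_k(\tau)$ is continuous in $\tau$. $\square$

Thus no bound independent of $\tau$ follows from the assumptions of [1] on the data. The conditional rates in [1] for $\tau=0$ are not contradicted, because their hypothesis of bounded multipliers fails here with probability one.

**Remark 2 (Slater's condition).** Problem (10) has no strictly feasible point, and we do not claim asymptotic failure on a fixed strictly feasible problem. However, the constraints $\langle a_j,v\rangle\le t$ with $t>0$ give such a problem, with the same $x^*$ and $\lambda^*$. For fixed $K$, the expected error is continuous in $t$. So for every large $K$, some $t>0$ gives error at least $c/2$. Below the threshold, no rate can therefore be uniform in the Slater margin.

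### 5.3. Convergence when the two samples coincide

The last result isolates the cause of the failure. Its proof applies the standard argument for linearized augmented Lagrangian methods, see [13], to one constraint at a time.

**Proposition 1.** Let Assumptions 1 and 2 hold with affine $h_j$. Let $\tau_k=0$, $\kappa_0\le1/2$ and $\bar j_k=j_k$. Then, for every sequence of indices,
$$\sum_{k=0}^K\alpha_k\Big(F(x_k)-F^*+\frac\mu2\|x_k-x^*\|^2\Big)\le\frac12\|x_0-x^*\|^2+B_F^2\sum_{k=0}^K\alpha_k^2.$$
In particular, $\hat x_K\to x^*$ on problem (10) for all stepsizes satisfying (12).

*Proof.* Let $j=j_k$, $D=\|x_{k+1}-x_k\|$ and
$$\psi(x)=\frac1{2\rho}\big[(\lambda_k^j+\rho h_j(x))_+^2-(\lambda_k^j)^2\big].$$
This function is convex and its gradient is $\rho B_h^2$-Lipschitz. It satisfies $\psi(x^*)\le0$. Because the sample is reused, $2\rho\psi(x_{k+1})=\|\lambda_{k+1}\|^2-\|\lambda_k\|^2$. Hence
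$$2\alpha_k\langle\nabla\psi(x_k),x^*-x_{k+1}\rangle\le\frac{\alpha_k}\rho\big(\|\lambda_k\|^2-\|\lambda_{k+1}\|^2\big)+\kappa_kD^2.$$
The projection gives
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-D^2+2\alpha_k\langle\nabla F(x_k)+\nabla\psi(x_k),x^*-x_{k+1}\rangle.$$
Finally,
$$\langle\nabla F(x_k),x^*-x_{k+1}\rangle\le F^*-F(x_k)-\frac\mu2\|x_k-x^*\|^2+B_FD.$$
Combine these inequalities, use $2\alpha_kB_FD-D^2/2\le2\alpha_k^2B_F^2$, and sum over $k$. The last claim follows from (11) and $\sum_{k\le K}\alpha_k^2=o(S_K)$. $\square$

## 6. Conclusions

Under a KKT assumption alone, SGDPA needs its perturbation, and the exact amount is $\tau_k=\frac12\rho B_h^2\alpha_k$. Any larger constant gives the standard stochastic rates without assuming bounded multipliers. Any smaller constant allows almost sure failure of the averaged iterate on a compact, strongly convex problem, and reducing the stepsizes does not help.

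The failure result is asymptotic. Its dimension grows as $\theta$ approaches $1/2$, and it does not estimate how many iterations pass before the failure becomes visible. That time scale, and the threshold for a fixed number of constraints, remain open.
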